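# Interference Channel with State Information: Translated Codewords and Vanishing Sum-Capacity Loss at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user interference channel whose state is known non-causally to both transmitters and to neither receiver. We let each receiver decode a *translate* of the interfering codeword within a linear code or a lattice. In the discrete memoryless case, this gives a single-letter region that contains the superposition region of Zhang, Jiang, and Cui, once an invalid term is removed from the latter. On a ternary channel the new region is the capacity region, while the earlier one misses the sum capacity. In the Gaussian case we allow additive states of arbitrary distribution. For any fixed link gains and any fixed ratio of the transmit powers, we prove that the loss in sum capacity caused by the states tends to zero as the SNR grows, uniformly over the state distribution. This covers weak interference and gives the sum capacity explicitly, up to $o(1)$, under strong and mixed interference. For the symmetric channel with cross gain greater than one, the loss is $O(\mathrm{SNR}^{-1/2})$.

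## I. Introduction

In an interference channel (IC), two transmitter–receiver pairs share a medium, and each signal disturbs the other receiver. The standard inner bound is the rate-splitting region of Han and Kobayashi [2]. For the Gaussian IC, the capacity region is known under strong interference [2], [3], and the sum capacity is known under mixed interference [4]. The capacity region is always known to within one bit [5]. No general formula is available under weak interference, and a recent preprint reports that Gaussian Han–Kobayashi coding is not always sum-rate optimal [6].

Gel'fand and Pinsker [7] solved the point-to-point channel whose state is known in advance to the transmitter. Costa [8] showed that dirty-paper coding (DPC) removes an additive Gaussian state at no cost, and [9] extended this to arbitrary states. Zhang, Jiang, and Cui [1] studied the IC with the state known at both transmitters. They combined rate splitting with Gel'fand–Pinsker coding and, in the Gaussian case, spent some power on cancelling the state. As they observed, a common codeword must serve two receivers that call for different DPC parameters.

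Several later papers address this conflict. For the symmetric Gaussian channel with a common state, Zhang, Liu, and Cui [10] obtained the symmetric capacity to within $1/4$ bit under strong interference and $3/4$ bit under weak interference. Duan, Liang, and Shamai [11] and Sun et al. [12] reached the state-free capacity region under very strong interference, and part of its boundary under strong interference, subject to conditions involving the state powers. They also covered the weak channels on which treating interference as noise is optimal. Lattice inner bounds appear in [13], [14], and [15] solves a deterministic one-sided model. To our knowledge, no earlier result gives a vanishing gap for general link gains and state powers.

In this paper, the two receivers are not required to decode the same common codeword. In a linear code, the sum of two codewords is again a codeword, so each receiver can decode the translate that suits it. For the discrete memoryless (DM) channel, this strictly enlarges the region of [1], corrected as in Remark 2 (Theorems 1 and 2). For the Gaussian channel, we place a layer of translated lattice codewords on top of an *arbitrary* code for the state-free IC (Theorem 3). The layer absorbs the states, with a penalty that decays exponentially in the rates it carries. With the gains and the power ratio fixed, the loss in sum capacity therefore vanishes at high SNR (Theorem 4).

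We use several known ideas. Absorbing a state into a linear code or lattice comes from work on the dirty multiple access channel [16], [17]. Typicality encoding with coset codes follows Padakandla and Pradhan [18]. Song and Devroye [19] split a state into a lattice point and a residual in a two-hop network. Our treatment of degraded channels adapts Wang's layered modulo-lattice scheme [20].

Section II defines the models. Sections III and IV treat the DM and Gaussian channels. Sections V and VI specialize the Gaussian results, Section VII gives a numerical comparison, and Section VIII concludes. The longer proofs are in the appendices.

## II. Channel Model

Throughout, $j\in\{1,2\}$ and $k=3-j$. Logarithms are to base 2, and $\mathsf C(x)=\frac12\log(1+x)$.

### A. Discrete Memoryless Case

The channel $p(y_1,y_2|x_1,x_2,s)$ is memoryless with finite alphabets, and the state is i.i.d. with $p(s)>0$. The messages are independent and uniform. Encoder $j$ maps its message and $s^n$ to $x_j^n$, and decoder $j$ observes only $y_j^n$. We assume that $p(y_j|x_1,x_2,s)$ depends on $x_j$ for some $(x_k,s)$, since otherwise user $j$ cannot communicate.

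**Definition 1.** A pair $(R_1,R_2)$ is achievable if there are codes with $2^{nR_1}$ and $2^{nR_2}$ messages whose average error probability tends to zero, or if it is a limit of such pairs. The capacity region is the set of achievable pairs.

### B. Gaussian Case

For real gains $a$ and $b$, the outputs are
$$Y_1=X_1+aX_2+S_1+Z_1,\qquad Y_2=bX_1+X_2+S_2+Z_2. \tag{1}$$
The noises are i.i.d. $\mathcal N(0,1)$, and every transmitted sequence satisfies $\|x_j^n\|^2\le nP_j$. We write $h_1=(h_{11},h_{12})=(1,a)$ and $h_2=(h_{21},h_{22})=(b,1)$.

Both transmitters know $(S_1^n,S_2^n)$. This pair is independent of the messages and noises, and its distribution is otherwise arbitrary. The model of [1] has $a=\sqrt{g_{12}}$, $b=\sqrt{g_{21}}$ and $S_j=S/\sqrt{N_j}$, with $S$ i.i.d. $\mathcal N(0,K)$.

Let $\mathcal C$ and $C_{\rm sum}$ be the capacity region and the sum capacity. Let $\mathcal C^0(P_1,P_2)$ and $C^0_{\rm sum}$ be their counterparts without states. Fixing the most favorable state sequences turns a code for (1) into a state-free code, so
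$$\mathcal C\subseteq\mathcal C^0(P_1,P_2). \tag{2}$$
We also use the one-sided bound [3], [21]
$$C^0_{\rm sum}\le \mathsf C(P_1+a^2P_2)+\big[\mathsf C(P_2)-\mathsf C(a^2P_2)\big]^+, \tag{3}$$
and its version with the users exchanged.

## III. Achievable Rate Region for the DM Interference Channel with State Information

### A. Coding Scheme: Translated Codewords

Let $\mathbb F_1,\mathbb F_2$ be finite prime fields. Consider finite-valued random variables with distribution
$$p(s)\,p(q)\,p(u_1,v_1,d_1,x_1|s,q)\,p(u_2,v_2,d_2,x_2|s,q),$$
where $U_j\in\mathbb F_j$ and $D_j\in\mathbb F_k$. Define $W_j=U_k+D_j$.

**Theorem 1.** *Suppose that the non-negative tuple $(R_{10},R_{11},R_{20},R_{22})$ satisfies, for $j=1,2$,*
$$R_{jj}\le H(V_j|U_j,S,Q)-H(V_j|U_j,W_j,Y_j,Q), \tag{4}$$
$$R_{j0}+R_{jj}\le H(U_j,V_j|S,Q)-H(U_j,V_j|W_j,Y_j,Q), \tag{5}$$
$$R_{jj}+R_{k0}\le H(V_j|U_j,S,Q)+H(U_k|S,Q)-H(V_j,W_j|U_j,Y_j,Q), \tag{6}$$
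$$R_{j0}+R_{jj}+R_{k0}\le H(U_j,V_j|S,Q)+H(U_k|S,Q)-H(U_j,V_j,W_j|Y_j,Q), \tag{7}$$
*and, unless $D_j\equiv0$,*
$$R_{k0}\ge H(U_k|S,Q)-H(D_j|U_j,V_j,S,Q). \tag{8}$$
*Then $(R_{10}+R_{11},R_{20}+R_{22})$ is achievable for the DM channel of Section II.*

The proof is given in Appendix A.

*Remark 1.* As in [1], $Q$ is a time-sharing variable, and $U_j$ and $V_j$ carry the common and private messages. The new variable $D_j$ represents a word that transmitter $j$ selects from the *other* user's linear code. Receiver $j$ decodes the translate $W_j$, although transmitter $j$ does not know $U_k$. Condition (8) ensures that there are enough translates to choose from.

*Remark 2.* Let $\mathcal R_0$ be the closure of the set of rate pairs obtained with $D_1=D_2\equiv0$. In this case, (5)–(7) are the last three bounds for receiver $j$ in [1, Theorem 2], by the chain rule. The right side of (4) is the first bound of that theorem minus $I(U_1;U_2|Q)$.

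This term must be removed. Let $S$ be a fair bit and $Y_1=Y_2=(X_1\oplus X_2,S)$, so that the sum capacity is one bit. Take independent fair inputs, $U_j=(X_j,S)$ and $V_j=X_j$. All eight bounds printed in [1, Theorem 2] then equal one, so they admit $R_{11}=R_{22}=1$. The term arises from treating the two correct common codewords as independent, although both were matched to the state. Thus $\mathcal R_0$ is the corrected superposition region of [1]. It contains the simultaneous-encoding region of [1, Theorem 1], corrected in the same way.

### B. Strict Improvement

The following channel places the mechanism of [16] inside an IC. Let $S$ be uniform on $\mathrm{GF}(3)$, and let $X_1\in \mathrm{GF}(3)$ and $X_2\in\{0,1\}$. Receiver 1 observes $X_1+S$ through an erasure channel with erasure probability $1/2$. Receiver 2 observes $Y_2=X_1+X_2$. Both sums are modulo 3.

**Theorem 2.** *The capacity region of this channel is the set of non-negative pairs with*
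$$R_1\le\tfrac12\log3,\qquad R_2\le1,\qquad R_1+R_2\le\log3,$$
*and Theorem 1 achieves it. The largest sum rate in $\mathcal R_0$ is strictly less than $\log3$.*

*Proof.* The individual bounds are immediate. From $(Y_2^n,S^n)$ one can decode message 2, reconstruct $X_2^n$ and then $X_1^n$, simulate $Y_1^n$, and decode message 1. Fano's inequality gives the sum bound.

For achievability, let $S,U_1,V_2,X_2$ be independent, with $U_1$ and $V_2$ uniform on $\mathrm{GF}(3)$ and $H(X_2)=\beta\in[\frac12\log3,1]$. Put $X_1=U_1-S$ and $D_2=X_2-S-V_2$, and set the other auxiliaries to zero. Then $Y_2=W_2+V_2$, where $W_2$ and $V_2$ are independent and uniform.

With $R_{11}=R_{20}=0$, the conditions of Theorem 1 reduce to
$$\log3-\beta\le R_{10}\le\tfrac12\log3,\qquad R_{10}+R_{22}\le\log3.$$
Hence $(\log3-\beta,\beta)$ is achievable, and these points form the dominant face. The statement about $\mathcal R_0$ is proved in Appendix B. ∎

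## IV. The Gaussian Interference Channel with State Information

### A. State-Dependent Translation

In DPC, receiver $j$ decodes the pair of inputs shifted by a multiple of $S_j$. The two receivers need different shifts, and the difference can be arbitrarily large. With lattice codebooks, the shifts need only agree *modulo the lattices*, so the disagreement is reduced to the size of a lattice cell. Both transmitters can compute this residual from the states. When $ab\ne1$, they split it into two parts, one orthogonal to $h_1$ and the other to $h_2$.

Transmitter $i$ spends power $p_i\in(0,P_i]$ on such a lattice layer, which carries rate $r_i$. It spends the remaining power on any code for the state-free IC. Define
$$\sigma_i^2=p_i2^{-2r_i},\qquad \pi_j=h_{j1}^2p_1+h_{j2}^2p_2,\qquad \Omega_j=1+\sum_{i=1}^2h_{ji}^2(P_i-p_i),$$
$$\theta_j=\frac{\pi_j\,(h_{k1}^2\sigma_1^2+h_{k2}^2\sigma_2^2)}{p_1p_2(1-ab)^2}.$$

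### B. Achievable Rate Region

**Theorem 3.** *Let $ab\neq1$ and $(R_1^\circ,R_2^\circ)\in\mathcal C^0(P_1-p_1,P_2-p_2)$. Suppose that $r_1,r_2\ge0$ satisfy*
$$r_i<\frac12\log\frac{h_{ji}^2p_i}{\Omega_j}\qquad\text{for all }i,j\text{ with }h_{ji}\ne0, \tag{9}$$
$$r_1+r_2<\frac12\log\frac{\pi_j}{\Omega_j}-\mathsf C(\theta_j)\qquad\text{for each }j\text{ with }h_{jk}\ne0. \tag{10}$$
*Then $(R_1^\circ+r_1,R_2^\circ+r_2)$ is achievable for the channel (1), for every state distribution.*

The proof is given in Appendix C.

### C. Sum Capacity at High SNR

**Theorem 4.** *Fix $(a,b)\ne(0,0)$ and $\rho_1,\rho_2>0$, and let $P_j=\rho_jP$. The limit*
$$\Gamma=\lim_{P\to\infty}\Big(C^0_{\rm sum}-\tfrac12\log P\Big)$$
*exists and is finite. For every $\epsilon>0$ there is a number $M=M(a,b,\rho_1,\rho_2,\epsilon)$ such that, for every $P$ and every state distribution, all pairs with*
$$\min\{R_1,R_2\}\ge M,\qquad R_1+R_2\le\tfrac12\log P+\Gamma-\epsilon \tag{11}$$
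*are achievable. In particular,*
$$\lim_{P\to\infty}\ \sup_{\text{state distributions}}\big(C^0_{\rm sum}-C_{\rm sum}\big)=0. \tag{12}$$

*Proof.* Define $\Gamma$ as the limit superior. It is finite by (3) and the bound $C^0_{\rm sum}\ge\mathsf C(P_1)$. It suffices to prove that the pairs in (11) are achievable. Indeed, for large $P$ they include a pair with sum $\frac12\log P+\Gamma-\epsilon$, and (2) then yields both the existence of the limit and (12). Appendix D treats $ab=1$, so assume here that $ab\ne1$.

Let $w_j=h_{j1}^2\rho_1+h_{j2}^2\rho_2$. Choose $P_0$ and a pair $(R_1^\circ,R_2^\circ)\in\mathcal C^0(\rho_1P_0,\rho_2P_0)$ such that
$$R_1^\circ+R_2^\circ\ge\tfrac12\log P_0+\Gamma-\tfrac\epsilon2,\qquad \mathsf C\Big(\frac1{w_jP_0}\Big)\le\frac\epsilon4\quad(j=1,2).$$
Given a pair in (11), set $r_i=R_i-R_i^\circ$ and $p_i=\rho_i(P-P_0)$. As $M\to\infty$, the quantities $r_1$, $r_2$ and $P$ tend to infinity uniformly over (11).

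We have $\pi_j=w_j(P-P_0)$ and $\Omega_j=1+w_jP_0$. Therefore
$$r_1+r_2\le\frac12\log\frac P{P_0}-\frac\epsilon2\le\frac12\log\frac{\pi_j}{\Omega_j}-\frac\epsilon4+\frac12\log\frac P{P-P_0}.$$
The last term tends to zero, and so does
$$\theta_j=\frac{w_j\big(h_{k1}^2\rho_12^{-2r_1}+h_{k2}^2\rho_22^{-2r_2}\big)}{\rho_1\rho_2(1-ab)^2}.$$
Thus (10) holds for large $M$. The right side of (9) is $\frac12\log P+O(1)$, whereas $r_i\le\frac12\log(P/P_0)-r_{3-i}$. Thus (9) also holds for large $M$, and Theorem 3 applies. ∎

*Remark 3.* For $a=b=0$, (12) follows from Theorem 3 with $p_i=P_i$. Hence (12) holds for all gains.

*Remark 4.* By (2), Theorem 4 locates the boundary of $\mathcal C$ asymptotically wherever both rates are large. It makes no claim near the corners, where one rate stays bounded.

## V. The Strong Gaussian IC with State Information

For $|a|,|b|\ge1$, the state-free sum capacity is [2], [3]
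$$C^0_{\rm sum}=\min\{\mathsf C(P_1)+\mathsf C(P_2),\ \mathsf C(P_1+a^2P_2),\ \mathsf C(b^2P_1+P_2)\}.$$
Theorem 4 therefore gives the following.

**Corollary 1.** *For fixed $|a|,|b|\ge1$ and $P_j=\rho_jP$ with $P\to\infty$, uniformly over the state distribution,*
$$C_{\rm sum}=\tfrac12\log\min\{P_1+a^2P_2,\ b^2P_1+P_2\}+o(1).$$

In the symmetric case, the error term has a simple bound at every SNR.

**Corollary 2.** *Let $a=b=\sqrt g$ with $g>1$, let $P_1=P_2=P$, and put*
$$\kappa=\frac{1+g}{2(g-1)^2},\qquad x^*=\kappa+\sqrt{\kappa^2+\frac P{1+g}}.$$
*For every state distribution, $C_{\rm sum}\ge\log\big(P/\max\{1,x^*\}\big)$, and*
$$0\le C^0_{\rm sum}-C_{\rm sum}\le\left(\frac{(1+g)^{3/2}}{2(g-1)^2\sqrt P}+\frac1P\right)\log e. \tag{13}$$

*Proof.* In Theorem 3, take $p_i=P$ and $r_i=\frac12\log(P/x)$. Conditions (9) and (10) become $x>1$ and $x^2>P/(1+g)+2\kappa x$. This proves the lower bound when it is positive, and otherwise it is trivial.

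With $t=\kappa\sqrt{(1+g)/P}$,
$$\log(P/x^*)=\tfrac12\log\big((1+g)P\big)-\log\big(t+\sqrt{1+t^2}\big).$$
The subtracted term is at most $t\log e$. Comparing with $C^0_{\rm sum}=\min\{\log(1+P),\mathsf C((1+g)P)\}$ gives (13). ∎

*Remark 5.* The strong-interference schemes of [1] leave a non-vanishing gap on this channel when the state is strong, whatever their DPC and cancellation parameters. Take $N_1=N_2=1$ and let $K\to\infty$. The residual state coefficients $\mu_j$ of [1] tend to one, so the sum-rate bound at receiver $j$ is asymptotically at most $-\frac12\log G_j$, where
$$G_j=\frac{\alpha_{10}^2+\alpha_{20}^2}{P}+(\alpha_{j0}+\sqrt g\,\alpha_{k0}-1)^2.$$
By convexity and symmetry, $\max\{G_1,G_2\}$ is minimized at $\alpha_{10}=\alpha_{20}$. The limiting sum rate is therefore at most
$$\mathsf C\big((1+\sqrt g)^2P/2\big). \tag{14}$$
At high SNR, (14) falls short of the sum capacity by $\frac12\log\frac{2(1+g)}{(1+\sqrt g)^2}>0$.

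## VI. The Mixed and Weak Gaussian ICs with State Information

For $|a|\ge1\ge|b|$, the state-free sum capacity is [4]
$$C^0_{\rm sum}=\mathsf C(P_1)+\min\Big\{\mathsf C\Big(\frac{a^2P_2}{1+P_1}\Big),\ \mathsf C\Big(\frac{P_2}{1+b^2P_1}\Big)\Big\}.$$
Substituting into (12) gives the next result.

**Corollary 3.** *For fixed $|a|\ge1\ge|b|$ and $P_j=\rho_jP$ with $P\to\infty$, uniformly over the state distribution,*
$$C_{\rm sum}=\tfrac12\log\big(P_1+P_2\min\{a^2,b^{-2}\}\big)+o(1),$$
*where $b^{-2}=\infty$ if $b=0$. This includes the degraded channel $ab=1$.*

For $|a|,|b|<1$, we do not evaluate $\Gamma$. Theorem 4 does not need its value, because the lower layer in Theorem 3 is an arbitrary code. Any high-SNR sum rate attainable without states, with Gaussian inputs or otherwise, is thus attainable with states up to $o(1)$.

## VII. Numerical Results

Table I uses $g_{12}=g_{21}=10$ and $N_1=N_2=1$, as in the strong-interference example of [1].

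**Table I.** Sum rates in bits per channel use.

| $P$ | Bound (14) on the schemes of [1], $K\to\infty$ | Corollary 2, any state | Outer bound $C^0_{\rm sum}$ |
|---|---|---|---|
| 10 dB | 3.227 | 3.288 | 3.397 |
| 20 dB | 4.880 | 5.019 | 5.052 |
| 30 dB | 6.540 | 6.702 | 6.713 |
| 40 dB | 8.201 | 8.370 | 8.374 |

The gap of (14) stays near $0.17$ bit, while that of Corollary 2 falls to about $0.003$ bit. At finite SNR and small $K$, the schemes of [1] can still be the better choice.

## VIII. Conclusion

Allowing the receivers to decode different translates of a common codeword strictly enlarges the corrected DM region of [1]. In the Gaussian case with fixed gains and a fixed power ratio, additive states known at both transmitters cost no sum capacity in the high-SNR limit. We have not determined the loss near the corners of the capacity region, or whether the order $P^{-1/2}$ in (13) is optimal.

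## Appendix A: Proof for Theorem 1

We use robust typicality and its standard estimates [22, Ch. 2], write $\delta(\epsilon)$ for quantities that vanish with $\epsilon$, and ignore integer rounding.

We may assume that (4)–(7) are strict. To see this, choose $s_0,x_k,x_j,x_j'$ such that $x_j$ and $x_j'$ give different laws of $Y_j$ at $(x_k,s_0)$. Let $V_j$ be a fair bit independent of $S$, and let $X_k=x_k$. Send $x_j'$ if $(V_j,S)=(1,s_0)$ and $x_j$ otherwise, and set all other auxiliaries to zero. The four bounds of receiver $j$ then equal $I(V_j;Y_j)>0$, and all other right sides in (4)–(8) vanish. Time-sharing a small fraction of these two distributions, and scaling the rates by the remaining fraction, makes (4)–(7) strict and preserves (8).

**Codebook generation.** Fix $\eta>0$ and draw $q^n$ i.i.d. For user $j$, take an index space $\mathcal I_j$, a vector space over $\mathbb F_j$, with
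$$\tfrac1n\log|\mathcal I_j|=R_{j0}+\log|\mathbb F_j|-H(U_j|S,Q)+\eta.$$
Let $u_j^n(i)=iG_j+b_j$, where the matrix $G_j$ and the vector $b_j$ are uniform. Give each index $i$ an independent uniform label in $\{1,\dots,2^{nR_{j0}}\}$.

For each $i$, draw sequences $v_j^n(i,m,l)$ independently from $\prod p(v_j|u_j,q)$, where $m\le2^{nR_{jj}}$ and $l\le2^{n(I(V_j;S|U_j,Q)+\eta)}$.

If $D_j\equiv0$, let $\mathcal E_j=\{0\}$. Otherwise, fix a set $\mathcal E_j\subset\mathcal I_k$ of nonzero, pairwise linearly independent vectors with
$$\tfrac1n\log|\mathcal E_j|=\log|\mathbb F_k|-H(D_j|U_j,V_j,S,Q)+\eta/2.$$
By (8), such a set exists for large $n$.

**Encoding.** Encoder $j$ makes three choices in turn:

1. an index $i_j$ with label $m_{j0}$ such that $(q^n,s^n,u_j^n(i_j))$ is $\epsilon/3$-typical;
2. an index $l_j$ such that appending $v_j^n(i_j,m_{jj},l_j)$ gives an $\epsilon/2$-typical tuple;
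3. a vector $e_j\in\mathcal E_j$ such that appending $d_j^n=e_jG_k$ gives an $\epsilon$-typical tuple.

It then draws $x_j^n$ from $\prod p(x_j|u_j,v_j,d_j,s,q)$.

Step 3 is automatic if $D_j\equiv0$. In every other step, the candidates are pairwise independent given the sequences already chosen. For step 3, this uses the fact that steps 1 and 2 do not involve $G_k$. The expected number of successful candidates is at least $2^{n(\eta/2-\delta(\epsilon))}$. By Chebyshev's inequality, encoding succeeds with probability tending to one if $\epsilon$ is small relative to $\eta$.

**Decoding.** Decoder $j$ looks for the unique triple $(i,m,l)$ such that
$$\big(q^n,u_j^n(i),v_j^n(i,m,l),u_k^n(w),y_j^n\big)$$
is $\epsilon'$-typical for $(Q,U_j,V_j,W_j,Y_j)$ for some $w\in\mathcal I_k$. It outputs $m$ and the label of $i$. Note that $u_k^n(i_k+e_j)=u_k^n(i_k)+d_j^n$.

**Analysis of probability of error.** Fix the messages. For a deterministic tuple $t=(i_1,l_1,e_1,i_2,l_2,e_2)$, let $\mathcal A_t$ be the event that $t$ passes all the encoding tests. Let $\mathcal B_t$ be the event that a decoder errs when the inputs are generated from $t$. The probability of a decoding error after successful encoding is at most $\sum_t\Pr(\mathcal A_t\cap\mathcal B_t)$.

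Define a second law $\Pr_t$. Under it, the labels of $i_1,i_2$ are correct, and $(q^n,s^n)$ and the six sequences indexed by $t$ are i.i.d. from the chosen distribution. Everything else keeps its conditional law given these variables.

Under the original law, the two $u$-sequences and the $d$-sequences with $e_j\ne0$ are independent and uniform. So on $\mathcal A_t$, the likelihood ratio $d\Pr/d\Pr_t$ is at most
$$2^{n\delta(\epsilon)}\prod_{j=1}^2 2^{-nR_{j0}}\cdot\frac{2^{nH(U_j|S,Q)}}{|\mathbb F_j|^n}\cdot2^{-nI(V_j;S|U_j,Q)}\cdot\frac{2^{nH(D_j|U_j,V_j,S,Q)}}{|\mathbb F_k|^n},$$
with the last factor omitted when $D_j\equiv0$. Multiplying by the number of tuples gives
$$\sum_t\Pr(\mathcal A_t\cap\mathcal B_t)\le2^{n(5\eta+\delta(\epsilon))}\max_t{\Pr}_t(\mathcal B_t). \tag{15}$$

Under $\Pr_t$, the correct tuple is atypical with probability at most $2^{-nc}$ for large $n$, where $c=c(\epsilon')>0$.

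Now consider an incorrect triple $(i,m,l)$ and any $w$. Call $i$ *special* if $i-i_j$ is a multiple of $e_k$, and call $w$ special if $w-i_k$ is a multiple of $e_j$. There are at most $|\mathbb F_j|$ and $|\mathbb F_k|$ special values, respectively. Condition on $q^n$, $s^n$, the sequences indexed by $t$, and the outputs. Then:

- each of $u_j^n(i)$ and $u_k^n(w)$ is fixed if its index is special;
- each is uniform, independently of the other, if its index is not special;
- $v_j^n(i,m,l)$ is a fresh draw from $\prod p(v_j|u_j,q)$.

Apply the union bound and count conditionally typical sequences. When both indices are special, the resulting exponent is
$$R_{jj}+I(V_j;S|U_j,Q)+\eta-H(V_j|U_j,Q)+H(V_j|U_j,W_j,Y_j,Q)+\delta(\epsilon').$$
This equals $\eta+\delta(\epsilon')$ minus the slack in (4).

A non-special $i$ adds $R_{j0}-H(U_j|S,Q)+\eta$ to the exponent and moves $U_j$ to the left of the bar in the last entropy. A non-special $w$ adds $R_{k0}-H(U_k|S,Q)+\eta$ and does the same to $W_j$. The other three cases therefore have exponents at most $3\eta+\delta(\epsilon')$ minus the slack in (5), (6) and (7), respectively.

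Choose $\epsilon'$ small, then $\eta$, and then $\epsilon$. The right side of (15) tends to zero. Fixing the codebooks and the encoders' randomness completes the proof. ∎

## Appendix B: Proof for the Last Statement of Theorem 2

Take a rate tuple satisfying (4)–(7) with $D_1=D_2\equiv0$. We evaluate the bounds at a fixed $Q=q$ and average afterwards. Given $S$, the triples $(U_1,V_1,X_1)$ and $(U_2,V_2,X_2)$ are independent. Put $A=(U_1,U_2,V_2)$ and
$$\delta_q=I(A,Y_2;S)+\tfrac12H(Y_2|A,S).$$

**First bound.** The right side of (4) for $j=1$ is at most
$$I(V_1;Y_1|U_1,U_2,S)\le\tfrac12H(X_1|U_1,S)\le\tfrac12H(Y_2|A,S).$$
The right side of (7) for $j=2$ equals
$$H(A|S)-H(A|Y_2)=H(Y_2)-I(A,Y_2;S)-H(Y_2|A,S).$$
Adding and averaging gives
$$R_1+R_2\le\log3-\mathbb E\,\delta_Q. \tag{16}$$

**Second bound.** Let $G=(U_1,V_1)$ and $T=X_1+S$. The right side of (5) for $j=1$ is at most $I(G;Y_1|U_2,S)\le\frac12\log3$. It is also at most
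$$\begin{aligned}H(G|U_2,S)-H(G|U_2,T)&=H(S|G,U_2)-H(T|G,U_2)+H(T|U_2)-H(S|U_2)\\&\le H(X_1|U_1)+I(U_2;S).\end{aligned}$$
For $j=2$, the right side of (5) is at most $I(U_2,V_2;Y_2|U_1,S)\le H(X_2|S)$. Hence $R_1+R_2\le\mathbb E\,\zeta_Q$, where
$$\zeta_q=\min\{\tfrac12\log3,\ H(X_1|U_1)+\delta_q\}+H(X_2|S)\le2.$$

We claim that $\min\{H(X_1|U_1),H(X_2|S)\}\to0$ as $\delta_q\to0$, uniformly over the auxiliary alphabets. This gives $\zeta_q\le1+o(1)$. If the sum rates of a sequence of distributions approached $\log3$, then (16) would force $\mathbb E\,\delta_Q\to0$. Markov's inequality would then give $\mathbb E\,\zeta_Q\le1+o(1)$, a contradiction.

**Proof of the claim.** Write $\delta=\delta_q$. Since $H(Y_2|A)\le2\delta$, some function $f$ satisfies $\Pr\{Y_2\ne f(A)\}\le2\delta$. Also $I(U_1;S)+I(U_2,V_2;S)\le2\delta$. By Pinsker's inequality, the law of $(S,A)$ is within $O(\sqrt\delta)$ of $p(s)p(u_1)p(u_2,v_2)$ in total variation.

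Under this product law, draw $F_1(s)\sim p(x_1|u_1,s)$ and $F_2(s)\sim p(x_2|u_2,v_2,s)$ for all three values of $s$, conditionally independently. The random functions $F_1$ and $F_2$ are independent, and $S$ is independent of $(A,F_1,F_2)$. The law of $(A,S,F_1(S),F_2(S))$ is within $O(\sqrt\delta)$ of that of $(A,S,X_1,X_2)$. Since $S$ is uniform, $F_1+F_2$ is a constant function except with probability $O(\sqrt\delta)$.

Let $F_2'$ be an independent copy of $F_2$. Suppose that $F_1$ is non-constant while $F_1+F_2$ and $F_1+F_2'$ are both constant. Then $F_2$ takes both values $0$ and $1$, and $F_2'-F_2$ is constant. This constant must be zero, because $F_2'$ never takes the value $2$. Therefore
$$\Pr\{F_1\text{ is non-constant}\}\cdot\Pr\{F_2\ne F_2'\}=O(\sqrt\delta),$$
and one of the two factors is $O(\delta^{1/4})$.

- If it is the second factor, $F_2$ equals a fixed function except with probability $O(\delta^{1/4})$. Thus $X_2$ is predictable from $S$ with that error probability.
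- If it is the first factor, $F_1(S)=F_1(0)=F_1(1)$ except with probability $O(\delta^{1/4})$. As $F_1(0)$ and $F_1(1)$ are independent given $U_1$, $F_1(0)$ is predictable from $U_1$ with that error probability, and so is $X_1$.

In either case, Fano's inequality proves the claim. ∎

## Appendix C: Proof for Theorem 3

Let $\mathbb B(x)\subset\mathbb R^n$ be the centered ball of radius $\sqrt{nx}$. We use Siegel's theorem [23]: for $n\ge2$ and $V>0$, there is a random lattice $\Lambda\subset\mathbb R^n$ of covolume $V$ such that
$$\mathbb E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=\frac1V\int f\qquad\text{for every measurable }f\ge0.$$

**Lemma 1.** *Let $\Lambda$ be such a lattice and let $d$ be uniform on $\mathbb R^n/\Lambda$. Keep each point of $\Lambda+d$ independently with probability $\omega$. For a ball $\mathbb B$, put $\mu=\omega\,\mathrm{vol}(\mathbb B)/V$. Then $\mathbb B$ contains a kept point with probability at least $1-1/\mu$. Given $\Lambda$, a kept point selected from $\mathbb B$ by any rule has sub-probability density at most $\mu/\mathrm{vol}(\mathbb B)$.*

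*Proof.* Given $\Lambda$, the expected number of kept points in a set is $\omega/V$ times its volume. This proves the density bound and shows that the number $N$ of kept points in $\mathbb B$ has mean $\mu$. By Siegel's theorem,
$$\mathbb E\,N(N-1)=\frac{\omega^2}V\int_{\mathbb B}\mathbb E\sum_{\lambda\ne0}1_{\mathbb B}(x+\lambda)\,dx=\mu^2.$$
Hence $\operatorname{Var}N=\mu$, and Chebyshev's inequality applies. ∎

Since (9) and (10) are strict, we can lower $p_1,p_2$ slightly while keeping the lower-layer powers and $\Omega_1,\Omega_2$ unchanged. It therefore suffices to meet the powers $P_i+3\gamma$ for arbitrarily small $\gamma>0$.

**Codebook generation.** For the lower layer, take a long, reliable state-free code with rates close to $(R_1^\circ,R_2^\circ)$, and subtract from each codebook its mean. Use the uniform distributions on these centered codebooks as input laws on super-letters, and draw i.i.d. random codes from them. Each receiver treats the other user as noise.

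By Fano's inequality and the point-to-point coding theorem, these codes achieve rates at least $R_i^\circ-\gamma$ on the state-free channel. Denote the transmitted words by $B=(B_1,B_2)$, and put $\tilde Z_j=h_j\cdot B+Z_j$. By the law of large numbers, with probability tending to one,
$$B_i\in\mathbb B(P_i-p_i+\gamma),\qquad\tilde Z_j\in\mathbb B(\Omega_j+\gamma). \tag{17}$$

For the upper layer, draw independent Siegel lattices $\Lambda_1,\Lambda_2$ with covolumes $V_i=2^{-n\eta}\,\mathrm{vol}\,\mathbb B(\sigma_i^2)$. Draw four independent dithers $d_{ji}$, uniform on $\mathbb R^n/\Lambda_i$. The coset $L_{ji}=\Lambda_i+d_{ji}$ is the codebook of user $i$ as seen by receiver $j$. Label the points of $L_{ii}$ independently and uniformly with $\lfloor2^{nr_i}\rfloor$ messages.

**Encoding.** Define the vectors
$$\alpha_j=\frac{(p_1h_{j1},\,p_2h_{j2})}{\pi_j},\qquad\beta_j=(-h_{j2},\,h_{j1}),$$
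so that $h_j\cdot\alpha_j=1$ and $h_j\cdot\beta_j=0$. Both transmitters compute $E=(E_1,E_2)$, where $E_i$ is the shortest vector of the coset
$$\Lambda_i+d_{1i}-d_{2i}-\alpha_{1i}S_1^n+\alpha_{2i}S_2^n.$$
Encoding fails if $E_i\notin\mathbb B(\sigma_i^2)$. Both transmitters then set
$$c_j=\frac{h_k\cdot E}{1-ab}\in\mathbb R^n,\qquad T_j=(T_{j1},T_{j2})=\alpha_jS_j^n+\beta_jc_j.$$
Direct substitution gives $\beta_1c_1-\beta_2c_2=E$. Hence $T_{1i}-T_{2i}\in\Lambda_i+d_{1i}-d_{2i}$, that is,
$$L_{1i}-T_{1i}=L_{2i}-T_{2i}. \tag{18}$$

Transmitter $i$ selects $A_i\in\mathbb B(p_i)$ such that $A_i+T_{ii}$ is a point of $L_{ii}$ labeled with its upper-layer message. It sends $X_i^n=A_i+B_i$. It sends zero instead if encoding fails or the power limit would be exceeded.

By (18), the pair $U_j=A+T_j$ lies in $L_{j1}\times L_{j2}$ for *both* values of $j$, and
$$Y_j^n=h_j\cdot U_j+\tilde Z_j.$$

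**Decoding.** For a pair $u=(u_1,u_2)$ of vectors, let
$$\varphi_j(u)=\frac{p_1h_{j1}u_2-p_2h_{j2}u_1}{\pi_j},\qquad\Phi_j=\frac{p_1p_2}{\pi_j}(1+\theta_j).$$
Since $\varphi_j(\alpha_j)=0$ and $\varphi_j(\beta_j)=1$, we have $\varphi_j(U_j)=\varphi_j(A)+c_j$. The map $u\mapsto(h_j\cdot u,\varphi_j(u))$ has determinant one.

Receiver $j$ looks for the unique $u\in L_{j1}\times L_{j2}$ with
$$Y_j^n-h_j\cdot u\in\mathbb B(\Omega_j+\gamma),\qquad\varphi_j(u)\in\mathbb B(\Phi_j+\gamma). \tag{19}$$
If $h_{jk}=0$, it searches only for $u_j\in L_{jj}$ and uses only the first test. It reads the label of $u_j$, and it decodes the lower layer from $Y_j^n-h_j\cdot u$. When $u$ is correct, this difference is exactly the state-free output $\tilde Z_j$.

**Analysis of probability of error.** Fix the state sequences. Given the lattices, the differences $d_{1i}-d_{2i}$ are independent and uniform. Given these differences as well, $T_1$ and $T_2$ are fixed, while $d_{11}$ and $d_{22}$ remain independent and uniform.

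Lemma 1 therefore applies to each of $E_1,E_2,A_1,A_2$, with $2^{n\eta}\le\mu\le2^{n\eta+1}$. Encoding fails with probability at most $4\cdot2^{-n\eta}$. Moreover, given the lattices, $B$ and the noises, the sub-probability density of $(E_1,E_2,A_1,A_2)$ on the success event is at most $2^{4n\eta+4}$ times that of four independent vectors, uniform on their respective balls.

Apart from failures of (17) and of the lower-layer code, whose probabilities vanish, three kinds of error remain. Each is determined by $(\Lambda_1,\Lambda_2,B,Z_1,Z_2,E,A)$. We bound them under the independent uniform law and then multiply by $2^{4n\eta+4}$.

1. *The power limit is exceeded.* Given (17), this requires $\langle A_i,B_i\rangle>n\gamma$. By the spherical cap bound, its probability is at most $2^{-nc}$ for some $c>0$ that does not depend on $\eta$.

2. *The correct pair fails the second test in (19).* Expand $\|\varphi_j(A)+c_j\|^2$. The four squared terms sum to at most
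$$n\left(\frac{p_1p_2}{\pi_j}+\frac{h_{k1}^2\sigma_1^2+h_{k2}^2\sigma_2^2}{(1-ab)^2}\right)=n\Phi_j.$$
The cross terms exceed $n\gamma$ with exponentially small probability, as in item 1.

3. *Some $U_j+\lambda$ with $0\ne\lambda\in\Lambda_1\times\Lambda_2$ satisfies (19).* This means that $\tilde Z_j-h_j\cdot\lambda$ and $\varphi_j(A)+c_j+\varphi_j(\lambda)$ lie in the two balls. Separate the vectors $\lambda$ with two nonzero components from those with one. By Siegel's theorem, the probability is at most
$$2^{2n\eta}\left[\frac{(\Omega_j+\gamma)(\Phi_j+\gamma)}{\sigma_1^2\sigma_2^2}\right]^{n/2}+\sum_{i=1}^22^{n\eta}\left[\frac{\Omega_j+\gamma}{h_{ji}^2\sigma_i^2}\right]^{n/2}.$$
If $h_{jk}=0$, only the summand $i=j$ is present. By (9) and (10), each bracket is less than one for small $\gamma$.

Choosing $\eta$ small after $\gamma$ makes the total error probability vanish, uniformly in the state sequences. Averaging over the states and fixing the random codebooks gives a deterministic code. ∎

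## Appendix D: Proof for Theorem 4 in the Degraded Case

Let $ab=1$. Exchanging the users if necessary, assume $|a|\ge1$. Put $\Pi=P_1+a^2P_2$ and $\tau=P_1/\Pi$. By (3), $\Gamma\le\frac12\log(\rho_1+a^2\rho_2)$, so (11) implies $R_1+R_2\le\frac12\log\Pi-\epsilon$.

After receiver 2 multiplies its output by $a$, both outputs have the form $Y_j'=X_1+aX_2+S_j'+Z_j'$. The noise variances are $1$ and $a^2$.

**Codebook generation.** There are lattices whose normalized second moment $G$ is arbitrarily close to $1/(2\pi e)$ [24]. Fix one, of dimension $N$, with $\frac12\log(2\pi eG)\le\epsilon/4$. Scale it to a lattice $\Lambda_0$ whose Voronoi cell has second moment $\Pi'=2^{-\epsilon/2}\Pi$ per dimension.

For integers $m_1,m_2$, put $\Lambda_1=\Lambda_0/m_1$, $\Lambda_2=\Lambda_1/m_2$ and $\Lambda_3=\mathbb R^N$. In each block of $N$ channel uses, layer $\ell\in\{1,2,3\}$ carries a symbol $v_\ell\in\Lambda_\ell/\Lambda_{\ell-1}$ for user $o(\ell)$. We take $o(2)=2$ and $o(3)=1$. Layer 1 belongs to user 1 in a fraction $\tau$ of the blocks and to user 2 in the rest.

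**Encoding.** With independent dithers $d_\ell$, uniform on $\mathbb R^N/\Lambda_{\ell-1}$ and fresh in each block, let
$$A_\ell=\Big[v_\ell+d_\ell-S'_{o(\ell)}-\sum_{i<\ell}A_i\Big]\bmod\Lambda_{\ell-1}.$$
For $\ell\ge2$, the sum $\sum_{i<\ell}A_i$ is congruent to $d_{\ell-1}-S'_{o(\ell-1)}$ modulo $\Lambda_{\ell-1}$. Thus no transmitter needs the other's message. Transmitter 1 sends the sum of its layers, and transmitter 2 sends the sum of its layers divided by $a$.

Because of the dithers, the $A_\ell$ are independent, uniform on their Voronoi cells, and independent of the symbols and states. Fix $m_1$ so large that
$$\tau\Pi'+\Pi'/m_1^2<\tau\Pi,\qquad(1-\tau)\Pi'+\Pi'/m_1^2<(1-\tau)\Pi.$$
This choice does not depend on $P$. Over many blocks, both power constraints then hold with probability tending to one. A transmitter sends zero if its constraint would fail.

**Decoding.** Receiver $o(\ell)$ computes
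$$\big[Y'_{o(\ell)}-d_\ell\big]\bmod\Lambda_{\ell-1}=\Big[v_\ell+\sum_{i>\ell}A_i+Z'_{o(\ell)}\Big]\bmod\Lambda_{\ell-1}.$$
This is a memoryless additive-noise channel that does not involve the states. We use a point-to-point code across blocks for each layer and each owner.

**Analysis of the rates.** With a uniform input, layer 3 supports a rate of at least
$$\tfrac1N\log\operatorname{covol}(\Lambda_2)-\tfrac12\log(2\pi e)\ge\tfrac12\log\Pi-\tfrac\epsilon2-\log(m_1m_2).$$
For $\ell=1,2$, rounding to $\Lambda_\ell$ gives $v_\ell+J_\ell$ modulo $\Lambda_{\ell-1}$, where $J_\ell$ is the point of $\Lambda_\ell$ nearest to $\sum_{i>\ell}A_i+Z'_{o(\ell)}$. These layers therefore support the rates $\log m_\ell-H(J_\ell)/N$.

Choose $m_2=\lceil2^{R_2+\epsilon/8}m_1^{\tau-1}\rceil$. As $M\to\infty$, both $m_2$ and $\Pi/(m_1m_2)^2$ tend to infinity uniformly over (11).

Rescale $\Lambda_\ell$ to unit covolume, which makes it a fixed lattice. Then $A_{\ell+1}$ is uniform on its Voronoi cell, and the remaining noise terms tend to zero in mean square. Hence $\chi=\Pr\{J_\ell\ne0\}\to0$, while $\mathbb E\|J_\ell\|^2$ stays bounded. Conditioning on whether $J_\ell=0$ and applying the maximum-entropy bound gives $H(J_\ell)=O(\chi\log(1/\chi))\to0$.

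User 2 thus obtains at least
$$(1-\tau)\log m_1+\log m_2-o(1)=R_2+\tfrac\epsilon8-o(1),$$
and user 1 obtains at least
$$\tfrac12\log\Pi-\tfrac\epsilon2-(1-\tau)\log m_1-\log m_2-o(1)\ge R_1+\tfrac{3\epsilon}8-o(1).$$
Both targets are met for large $M$. Averaging over the states and fixing the dithers and codebooks completes the proof. ∎
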